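\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Lex}{\mathcal{L}_{\mathrm{SDL}}}
\newcommand{\Lap}{\tilde{\mathcal{L}}_{\mathrm{SDL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Spurious Local Minima of Sparse Dictionary Learning in Mechanistic Interpretability: A Spectral Criterion and Sharp Counts for the Exact Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

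\begin{document}
\maketitle

\begin{abstract}
As sparse dictionary learning (SDL) has become a standard way to extract concepts from neural representations, it matters whether its training objective can trap a model in an uninterpretable solution. Tang et al.\ stated that every realizable polysemantic partition of the $n$ ground-truth features gives a spurious partial minimum. Their statement concerns an approximate loss, justified only when at most one feature is active on average, and partial minima may be saddle points. We show that the statement is false in general, and replace it with a positive-eigenvector criterion that is necessary and sufficient for a broad class of partitions. We then prove that the exact loss has spurious local minima in abundance. Our main theorem treats JumpReLU sparse autoencoders of any width at least $n$ on a sufficiently overcomplete random dictionary. For every $\rho\in(0,1)$, there are $n^{(\rho-o(1))n}$ local minima with distinct polysemantic patterns and relative error $\rho+o(1)$, while a monosemantic local minimum has relative error $o(1)$. The exponent is optimal among partitions with the same number of blocks. With polynomial overcompleteness, the number of active features may be within a polylogarithmic factor of the representation dimension.
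\end{abstract}

\section{Introduction}

Much of mechanistic interpretability rests on the view that a network stores many concepts as directions in a space of far smaller dimension \citep{elhage}. Sparse autoencoders (SAEs), transcoders and crosscoders try to undo this superposition by fitting a wide and sparsely active hidden layer. The fitted models nevertheless contain dead neurons, and neurons that mix several concepts \citep{bricken,chanin}.

\citet{tang} placed these methods in one framework and attributed such failures to the loss landscape. Their prevalence theorem (Theorem~3.6 there) states that every realizable polysemantic partition of the features is the activation pattern of a partial minimum with positive loss. Later work gives necessary conditions for local optimality when the encoder is unrestricted \citep{dorrell}, and describes leading-order global minimizers of tied SAEs that are too narrow to separate the features \citep{lee}. To our knowledge, no result shows that polysemantic partitions give local minima of the loss actually trained, in a model wide enough to recover every feature.

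Three obstacles stand in the way. A partial minimum resists changes to one layer at a time, so it need not be a local minimum. The prevalence theorem uses an approximate loss that discards all inputs with two or more active features; that loss is flat in most encoder directions, so even a small approximation error can destroy its minima. Finally, the proof has a gap, and the statement fails already for two features.

In this work we correct the statement and remove the first two obstacles. Our contributions are the following:
\begin{itemize}
\item We determine exactly which exposed partitions carry a partial minimum, and which carry a local minimum, of the approximate loss. All partitions of linearly independent features are exposed.
\item We give the corresponding sufficient condition for the exact loss, with no sparsity or independence assumption. For independent orthonormal features, it shows that \emph{every} polysemantic partition carries a spurious local minimum.
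\item In strong superposition, with many features active at once, we construct $n^{(\rho-o(1))n}$ polysemantic local minima of the exact loss at each relative error $\rho\in(0,1)$.
\end{itemize}

\section{Preliminaries}

This section recalls the framework of \citet{tang} and fixes our data assumptions. Further conventions are in Appendix~\ref{app:notation}.

\subsection{The SDL Objective}

The ground-truth features form a random vector $\x\in\R^n_+$. The input representation is $W_p\x\in\R^{n_p}$ and the target is $W_r\x\in\R^{n_r}$. The columns of the two matrices are $w_p^d$ and $w_r^d$, with $\|w_p^d\|=1$. An SAE has $W_r=W_p$.

\begin{definition}[Exact and Approximate Loss]
For an encoder $W_E\in\R^{n_q\times n_p}$ and a decoder $W_D\in\R^{n_r\times n_q}$, let
\[
\Lex=\E\|W_r\x-W_D\sigma(W_EW_p\x)\|^2,\qquad
\Lap=\sum_{d=1}^nM_d\|w_r^d-W_D\sigma(W_Ew_p^d)\|^2,
\]
where $M_d=\Pr(\supp\x=\{d\})\,\E[x_d^2\mid x_d>0]$.
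\end{definition}

The activation $\sigma$ keeps the $K\ge1$ largest of the entries that exceed a threshold $\theta\ge0$, breaking ties by index, and sets the other entries to zero. This family contains ReLU ($\theta=0$, $K=n_q$), JumpReLU ($\theta>0$, $K=n_q$), and their compositions with Top-$K$.

\begin{definition}[Partition Patterns and Minima]
Let $\cP=(\F_1,\dots,\F_J)$ partition $[n]$ into nonempty blocks, and put $\F_j=\emptyset$ for $J<j\le n_q$. An encoder \emph{has pattern $\cP$}, written $W_E\in\Omega_\cP$, if $\F_j=\{d:\sigma(W_Ew_p^d)_j>0\}$ for all $j$. The pattern is \emph{polysemantic} if $J<n$. At a \emph{partial minimum}, $W_D$ is optimal given $W_E$, and $W_E$ is optimal in $\Omega_\cP$ given $W_D$. A \emph{local minimum} is optimal under all small joint changes of the weights, whether or not they preserve the pattern. It is \emph{spurious} if it is not a global minimum.
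\end{definition}

\subsection{Assumptions}

The first assumption is in force throughout.

\begin{assumption}[Nondegenerate Features]\label{ass:basic}
We have $n_q\ge n\ge2$, and any two columns of $W_r$ are linearly independent. Nonzero coordinates of $\x$ lie in a fixed interval $[c_-,c_+]$ with $c_->0$. Each feature occurs alone with positive probability.
\end{assumption}

Our counting results use a random model.

\begin{assumption}[Random Dictionary]\label{ass:random}
The columns of $W_p=W_r$ are independent and uniform on the unit sphere. Independently of them, the $x_d$ are i.i.d., vanish with probability $S\in(0,1)$, and otherwise follow a fixed magnitude law. We write $k=n(1-S)$ for the mean number of active features, and $\kappa=\max(k,1)$.
\end{assumption}

The approximation theorem of \citet{tang} requires $k\le1$.

\section{Theoretical Results}

Section~\ref{sec:crit} corrects the prevalence theorem for the approximate loss (Theorem~\ref{thm:crit}). Section~\ref{sec:exact} passes to the exact loss (Theorem~\ref{thm:exact}). Section~\ref{sec:main} contains the main result, on strong superposition (Theorem~\ref{thm:main}). All proofs are in Appendix~\ref{app:proofs}.

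\subsection{Characterizing the Patterns That Carry a Minimum}\label{sec:crit}

Realizability alone does not produce a partial minimum.

\begin{example}[A Realizable Pattern with No Partial Minimum]\label{ex:counter}
Let $n=n_q=2$, $W_p=W_r=I_2$ and $M_1\ne M_2$. The pattern $(\{1,2\},\emptyset)$ is realized by the encoder rows $(\theta+1,\theta+1)$ and $(-1,-1)$. On its region the loss is $\sum_dM_d\|e_d-z_du\|^2$, where $z_1,z_2>0$ are the entries of the first encoder row and $u$ is the first decoder column. At a partial minimum both gradients vanish (Appendix~\ref{pf:crit}, Step~2, treats the boundary of the region), so
\[
u_d=\|u\|^2z_d,\qquad M_dz_d=(M_1z_1^2+M_2z_2^2)\,u_d\qquad(d=1,2).
\]
These equations force $M_1=M_2$, a contradiction.
\end{example}

The gap is in Step~4 of the proof in \citet{tang}. There the vector $w_p^d$ in the encoder gradient is replaced by its inner product with the encoder row, so only the derivative along that row is shown to vanish.

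\begin{definition}[Exposed Partition]
A set $\F\subseteq[n]$ is \emph{exposed} if $\{w_p^d\}_{d\in\F}$ is linearly independent and some $h_\F$ satisfies $\langle h_\F,w_p^d\rangle=0$ for $d\in\F$ and $\langle h_\F,w_p^d\rangle<0$ for $d\notin\F$. A partition is exposed if its blocks are.
\end{definition}

Write $G_j=(\langle w_r^d,w_r^{d'}\rangle)_{d,d'\in\F_j}$. A vector is \emph{positive} if all its entries are strictly positive.

\begin{theorem}[Spectral Criterion]\label{thm:crit}
Let $\cP$ be exposed and put $\tilde\Sigma_j=\operatorname{diag}(M_d)_{d\in\F_j}$. Then $\Omega_\cP$ is nonempty, and:
\begin{enumerate}
\item $\Lap$ has a partial minimum with pattern $\cP$ if and only if each $G_j\tilde\Sigma_j$ has a positive eigenvector.
\item $\Lap$ has a local minimum with pattern $\cP$ if and only if each $G_j\tilde\Sigma_j$ has a positive eigenvector for its largest eigenvalue.
\end{enumerate}
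\end{theorem}

For instance, two equally weighted features with negatively aligned targets can share a neuron at a partial minimum, but not at a local minimum.

\subsection{Spurious Local Minima of the Exact Loss}\label{sec:exact}

For the exact loss, the diagonal weights give way to a matrix that records co-activation.

\begin{theorem}[Local Minima at Every Sparsity]\label{thm:exact}
Let $\cP$ be exposed and polysemantic, and put
\[
\Sigma_j=\E\big[\x_{\F_j}\x_{\F_j}^\top\mathbf 1\{\supp\x\subseteq\F_j\}\big].
\]
If each $G_j\Sigma_j$ has a positive eigenvector for its largest eigenvalue, then $\Lex$ has a spurious local minimum with pattern $\cP$.
\end{theorem}

\begin{corollary}[Prevalence up to Mild Superposition]\label{cor:mild}
The following hold for every activation in our family.
\begin{enumerate}
\item Suppose that the features are independent, $W_p$ has rank $n$, and $\langle w_r^d,w_r^{d'}\rangle\ge0$ for all $d,d'$. Then every polysemantic partition is the pattern of a spurious local minimum of $\Lex$.
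\item Under Assumption~\ref{ass:random}, let $n\to\infty$ with $n\le(2-c)n_p$ for a fixed $c>0$, and let $S$ be arbitrary. With high probability, $n^{(1-o(1))n}$ distinct partitions are patterns of spurious local minima of $\Lex$.
\end{enumerate}
\end{corollary}

With independent features, the pattern of Example~\ref{ex:counter} therefore does trap the exact loss. The trap is created by the co-activations that the approximation discards.

\subsection{Prevalence of Spurious Local Minima in Strong Superposition}\label{sec:main}

When $n\gg n_p$, random feature directions do not lie in a half-space and no partition is exposed. Every neuron then receives interference from every active feature, and the loss no longer splits over blocks.

\begin{definition}[Readable Inputs]
A feature vector is \emph{readable} if
\[
\|\x\|_0\le\kappa\log^2n\quad\text{and}\quad\|W_p^\top W_p\x-\x\|_\infty\le1/\log n .
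\]
\end{definition}

In the regime below, an input fails to be readable with probability $e^{-\Omega(\log^2n)}$. We treat three versions of the exact objective:
\begin{enumerate}[label=(\alph*)]
\item $\Lex$ with unit-norm decoder columns, when the magnitude law has no atoms;
\item $\Lex$ with unconstrained weights, when $\x$ is conditioned to be readable;
\item the empirical loss with unconstrained weights, on between $n^{30}$ and $n^{\sqrt{\log n}}$ i.i.d.\ samples of $\x$, with no conditioning.
\end{enumerate}
The \emph{relative error} is the objective divided by $\E\|W_p\x\|^2$.

\begin{theorem}[Prevalence of Spurious Local Minima]\label{thm:main}
Fix $\rho\in(0,1)$ and the magnitude law. There is $\theta_0>0$ such that the following holds for JumpReLU with any fixed threshold $\theta\in(0,\theta_0]$. Under Assumption~\ref{ass:random}, let $n\to\infty$ with $k\ge1/n$ and
\begin{equation}\label{eq:regime}
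\kappa\log^8n\;\le\;n_p\;\le\;\frac{n}{\kappa^7\log^9n}.
\end{equation}
For each of the objectives (a)--(c), with high probability and at every width $n_q\ge n$:
\begin{enumerate}
\item At least $n^{(\rho-o(1))n}$ distinct partitions, each with $(1-\rho+o(1))n$ blocks, are patterns of local minima with relative error $\rho+o(1)$.
\item The partition into singletons is the pattern of a local minimum with relative error $o(1)$. In particular, the minima in part 1 are spurious.
\end{enumerate}
At all these minima, neuron $j$ fires on a readable input exactly when some feature of $\F_j$ is active.
\end{theorem}

Partitions are counted without labels, so permuting neurons adds nothing to the count. There are at most $\binom nJJ^{n-J}\le2^nn^{n-J}$ partitions with $J$ blocks, so the exponent $\rho$ in part~1 cannot be increased. For (b) and (c), rescaling the two layers extends the theorem to every $\theta>0$.

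For $k\le1$, condition \eqref{eq:regime} needs only polylogarithmic overcompleteness. For $n=n_p^8$, it permits $k$ up to $n_p/\log^8n$. This is within a polylogarithmic factor of the point at which the active directions cease to be linearly independent.

The features that share a neuron in our construction are statistically independent and have inner products of order $n_p^{-1/2}$, the size expected by chance. This slight alignment supplies a restoring force of order $n_p^{-1/2}$. Interference has order $k/n_p$, which can be much larger. The proof shows that interference is almost isotropic, and therefore hardly acts in the directions where the restoring force is weak.

\section{Conclusion}

Whether an exposed partition carries a minimum of the approximate SDL loss is a spectral question, which realizability does not settle. The broader picture proposed by \citet{tang} nevertheless holds in a stronger form. Polysemantic patterns give local minima of the exact loss, persist when many features are active together, and occur in superexponential numbers at every level of error.

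\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2015)]{arora} S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.
\bibitem[Baldi and Hornik(1989)]{baldi} P. Baldi, K. Hornik. Neural networks and principal component analysis. \emph{Neural Networks} 2, 1989.
\bibitem[Bricken et al.(2023)]{bricken} T. Bricken et al. Towards monosemanticity. Transformer Circuits Thread, 2023.
\bibitem[Chanin et al.(2025)]{chanin} D. Chanin, T. Dulka, A. Garriga-Alonso. Feature hedging: correlated features break narrow sparse autoencoders. arXiv:2505.11756.
\bibitem[Davis and Kahan(1970)]{dk} C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem[Dorrell(2026)]{dorrell} W. Dorrell. How optimality structures sparse dictionaries. arXiv:2606.02385.
\bibitem[Elhage et al.(2022)]{elhage} N. Elhage et al. Toy models of superposition. arXiv:2209.10652.
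\bibitem[Garg et al.(2026)]{garg} N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
\bibitem[Lee et al.(2026)]{lee} C. Lee, J. Kwon, K. Min, J. Sohn. Same concept, different directions: cross-modal feature heterogeneity in sparse autoencoders. arXiv:2606.29888.
\bibitem[Nguyen et al.(2018)]{nguyen} T. Nguyen, R. Wong, C. Hegde. Autoencoders learn generative linear models. arXiv:1806.00572.
\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem[Rangamani et al.(2017)]{rangamani} A. Rangamani et al. Sparse coding and autoencoders. arXiv:1708.03735.
\bibitem[Safran and Shamir(2018)]{safran} I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
\bibitem[Tang et al.(2025)]{tang} Y. Tang et al. A unified theory of sparse dictionary learning in mechanistic interpretability: piecewise biconvexity and spurious minima. arXiv:2512.05534.
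\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Vompa(2026)]{vompa} E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556.
\bibitem[Wendel(1962)]{wendel} J. Wendel. A problem in geometric probability. \emph{Math. Scand.} 11, 1962.
\bibitem[Zimmermann et al.(2026)]{zimmermann} J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
\end{thebibliography}

\appendix

\section{Notations}\label{app:notation}

For vectors, matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product. The operator norm is $\|\cdot\|_{\rm op}$, and $\Pi^\perp=I-\Pi$ for a projector $\Pi$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\rho$ and the magnitude law. ``With high probability'' means with probability tending to one. Expectations are over $\x$ unless marked $\E_W$, which averages over the dictionary.

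\section{Related Works}

\subsection{Sparse Dictionary Learning}
The framework and the question are due to \citet{tang}. \citet{lee} show that leading-order global minimizers of a narrow, tied, Top-1 SAE use leading eigenvectors of feature blocks, assuming a sign condition similar to ours. This is the closest precedent for Theorem~\ref{thm:crit}. \citet{chanin} explain feature mixing through correlation and insufficient width; Theorem~\ref{thm:main} needs neither. \citet{dorrell} derives necessary optimality conditions for $\ell_1$ dictionary learning, whereas we prove that minima exist for a one-layer encoder.

We borrow the device of showing that a threshold identifies the active features, and then freezing the gates, from analyses near the true dictionary \citep{arora,rangamani,nguyen}. Readability is a form of linear accessibility \citep{garg,vompa}.

\subsection{Nonconvex Optimization}
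The analysis of a single block is the classical one for linear autoencoders \citep{baldi}, and Step~3 of the main proof uses the Eckart--Young theorem with a remainder. Spurious minima are also known for teacher--student ReLU networks \citep{safran,zimmermann}. Those results do not concern sparse features or their activation patterns.

\section{Limitations}
\begin{itemize}
\item \textbf{Range.} Theorem~\ref{thm:main} covers JumpReLU SAEs only. We do not claim that the exponents in \eqref{eq:regime} are optimal. Our counts leave open the range $2n_p\le n<n_p\kappa^7\log^9n$.
\item \textbf{Rescaling.} With unconstrained weights and no conditioning, rescaling a neuron changes the population loss slightly through unreadable inputs. We do not claim exact local minimality for that combination.
\item \textbf{Model.} As in the prevalence theorem, there are no biases or penalties, and unused neurons are dead. We make no claim about which minima training reaches.
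\end{itemize}

\section{Proofs of the Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:crit}}\label{pf:crit}

\begin{proof}
\textbf{Step 1: One block.}
Let $R_j=W_r[:,\F_j]$, let $u_j$ be decoder column $j$, and let $z_j\in\R^{\F_j}$ list the pre-activations of neuron $j$ on its own features. On $\Omega_\cP$ we have $z_j>0$ and
\begin{equation}\label{eq:block}
\Lap=\sum_{j\le J}\|(R_j-u_jz_j^\top)\tilde\Sigma_j^{1/2}\|^2 .
\end{equation}
Consider one term, with any weight matrix $\Sigma\succ0$ and with $z\ne0$. It is convex in $u$ and in $z$ separately. Its two gradients vanish exactly when
\[
u=u(z):=\frac{R\Sigma z}{z^\top\Sigma z},\qquad R^\top u=\|u\|^2z .
\]
Given the first equation, the second says that $z$ is an eigenvector of $G\Sigma$, where $G=R^\top R$. At $u=u(z)$ the term equals $\tr(G\Sigma)$ minus the Rayleigh quotient of $\Sigma^{1/2}G\Sigma^{1/2}$ at $\Sigma^{1/2}z$. Local maxima of a Rayleigh quotient are global. Hence $(u,z)$ is a local minimum of the term exactly when $u=u(z)$ and $z$ is an eigenvector for the largest eigenvalue, and it is then a global minimum of the term.

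\textbf{Step 2: The vectors $z_j$ can be varied freely.}
Any subset $\F'$ of an exposed set $\F$ is exposed. Indeed, choose a functional equal to $0$ on $\F'$ and $-1$ on $\F\setminus\F'$, and add a large multiple of $h_\F$. In particular $h_\emptyset$ exists.

Given vectors $z_j$ with entries above $\theta$, linear independence provides encoder rows that realize them. Add a large multiple of $h_{\F_j}$ to row $j$, for every $j\le n_q$. All other pre-activations become negative, so we obtain an interior point of $\Omega_\cP$.

Now start from any point of $\Omega_\cP$ and change the $z_j$ by at most a small $t$. This needs a change of $O(t)$ in the rows, with constants depending on $W_p$. Adding $O(t)$ times $h_{\F_j}$ to every row makes all other pre-activations fall by more than $t$. If $K\ge2$ they were at most $\theta$ and remain so. If $K=1$ the active neuron remains the largest. The new encoder therefore lies in $\Omega_\cP$.

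\textbf{Step 3: The two criteria.}
By Step~2, a partial minimum makes each term of \eqref{eq:block} stationary, and a local minimum minimizes each term locally. Step~1 gives necessity in both parts. For sufficiency, scale the positive eigenvectors above $\theta$, realize them at an interior point of $\Omega_\cP$, and take $u_j=u(z_j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\textbf{Step 1: A local minimum.}
Each feature can occur alone, so $\Sigma_j\succ0$. Scale the given eigenvectors $z_j$ so that their entries exceed $\theta/\min(1,c_-)$, and realize them as above. Magnitudes lie in $[c_-,c_+]$, so sufficiently large multiples of $h_{\F_j}$ ensure the following for all $j\le n_q$ and all inputs $\x\ne0$, with a uniform margin. The pre-activation of neuron $j$ exceeds $\theta$ if $\supp\x\subseteq\F_j$, and is negative otherwise. Throughout a neighborhood of this encoder,
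\[
\Lex=\text{const}+\sum_{j\le J}\|(R_j-u_jz_j^\top)\Sigma_j^{1/2}\|^2 .
\]
Taking $u_j=u(z_j)$ minimizes every term, by Step~1 of the preceding proof.

\textbf{Step 2: It is spurious.}
Some $R_j$ has rank at least two, so some $d\in\F_j$ is not reconstructed exactly when it occurs alone. There is an unused neuron, because $J<n\le n_q$. Since $\{d\}$ is exposed, we can make this neuron fire exactly when $\supp\x=\{d\}$, and more strongly than neuron $j$. On these inputs the output is linear in $x_d$, so a suitable decoder column reconstructs them exactly. Other inputs are unaffected, and the loss strictly decreases.
\end{proof}

\subsection{A Counting Lemma and the Proof of Corollary~\ref{cor:mild}}

From now on write $p_d=w_p^d$ and $\gamma=n_p^{-1/2}$. Call a block \emph{good} if all inner products between its distinct directions lie in $[\gamma,2\gamma]$. Singletons are good. A \emph{local rule} cuts $[n]$ into consecutive groups of size at most a constant $N$, and partitions each group into good blocks using only that group's Gram matrix.

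\begin{lemma}[Many Partitions from One]\label{lem:count}
Under Assumption~\ref{ass:random}, let $n,n_p\to\infty$ and fix $\rho\in(0,1)$. Some local rule gives $J=(1-\rho+o(1))n$ blocks with high probability. Suppose that its output has, with high probability, a property that is invariant under relabeling the features. Then with high probability at least $n^{(\rho-o(1))n}$ partitions with $(1-\rho+o(1))n$ blocks have that property.
\end{lemma}

\begin{proof}
Fix an integer $s>3/(1-\rho)$. In a group of size $N$, greedily remove good $s$-sets and leave the remaining features as singletons. The inner products in the group, divided by $\gamma$, converge jointly to independent standard Gaussians. Thus the good pairs converge to a random graph with independent edges of a fixed probability $p_0>0$.

By Tur\'an's theorem and greedy removal, a complete graph on $\lceil N/s\rceil$ vertices contains $c_sN^2$ edge-disjoint $s$-cliques for large $N$, with $c_s>0$. The limiting probability that at least $N/s$ features remain is therefore at most $2^N(1-p_0^{s(s-1)/2})^{c_sN^2}$. Fix $N$ so that this is below $1/s$. The expected number of blocks in a group is then eventually at most $3N/s<(1-\rho)N$. Use this procedure in just enough groups that $\E_WJ=(1-\rho)n+O(1)$, and use singletons elsewhere. Chebyshev's inequality gives the first claim.

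Now apply the rule to all $n!$ orderings of the features. By exchangeability and Markov's inequality, with high probability at least half of the outputs have the property and the stated number of blocks. A given partition with $J$ blocks arises from at most $n^JN^n$ orderings: once one member of each block is placed, every other feature has at most $N$ possible positions. The number of distinct outputs is thus at least $n!/(2n^{(1-\rho+o(1))n}N^n)=n^{(\rho-o(1))n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mild}]
In part 1 all sets are exposed, $\Sigma_j$ has positive entries, and $G_j$ is nonnegative with positive diagonal. So $G_j\Sigma_j$ has positive entries, and the Perron--Frobenius theorem verifies the hypothesis of Theorem~\ref{thm:exact}.

For part 2 we use the theorem of \citet{wendel}: $M$ independent uniform directions in $\R^D$ lie in an open half-space with probability $\Pr(\mathrm{Bin}(M-1,\frac12)\le D-1)$. Project onto the orthogonal complement of a fixed set of boundedly many directions. The theorem shows that this set is exposed with probability $1-e^{-\Omega(n)}$, at a rate depending on $c$. A union bound covers all such sets. For a good block, $G_j\Sigma_j$ again has positive entries. Apply Theorem~\ref{thm:exact} and Lemma~\ref{lem:count}, with $\rho$ arbitrarily close to one.
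\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use three standard results.
\begin{itemize}
\item A sum of at most $n$ independent centered vectors of norm at most $R$ in a Hilbert space has norm above $tR\sqrt n$ with probability at most $2e^{-t^2/2}$ \citep{pinelis}.
\item Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices of operator norm at most $R$. Then $\Pr(\lambda_{\max}(Y)\ge t)\le D2^{-t/R}$ for $t\ge6\lambda_{\max}(\E Y)$. Also $\Pr(\lambda_{\min}(Y)\le\frac12\lambda_{\min}(\E Y))\le De^{-\lambda_{\min}(\E Y)/(8R)}$ \citep{tropp}.
\item Suppose that a bounded number of leading eigenvalues of a symmetric matrix are separated from the rest by $g$. A symmetric perturbation of operator norm $t\le g/4$ moves their spectral projector by $O(t/g)$ \citep{dk}.
\end{itemize}

\begin{proof}
Fix a local rule and its output $\cP$. We show that with high probability $\cP$ carries a local minimum of relative error $1-J/n+o(1)$. We will minimize the objective over a compact box and prove that the minimizer is interior. Put
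\[
q=\frac kn,\quad \ell=\log n,\quad \mu=\gamma\ell,\quad \varepsilon=k\gamma^2,\quad
\zeta=\ell\sqrt{\frac{n_p}n},\quad \eta=k\gamma\zeta=q\ell\sqrt n,\quad r=\frac1{\sqrt\kappa\,\ell^2}.
\]
Condition \eqref{eq:regime} says that $\kappa\gamma^2\le\ell^{-8}$ and $\zeta\le(\kappa\ell)^{-7/2}$. We repeatedly use the consequences
\begin{equation}\label{eq:scales}
\varepsilon\le\ell^{-8},\quad k\gamma\le\sqrt\kappa,\quad \varepsilon r^2\le\gamma^2,\quad
q\le\varepsilon\zeta=\gamma\eta,\quad \eta^2\le\varepsilon,\quad \eta=o(\gamma r),\quad \ell\kappa^3\zeta=o(r).
\end{equation}

\textbf{Step 1: An exact formula with frozen gates.}
Let $y=W_p\x$ and $g_j=\mathbf 1\{\x_{\F_j}\ne0\}$. For matrices $T=(T_j)_{j\le J}$ define
\[
L^\circ(T)=\E\Big\|y-\sum_jg_jT_jy\Big\|^2 .
\]
Later $T_j$ will be the outer product of decoder column $j$ and encoder row $j$. Set $\tau=\operatorname{Var}x_d\asymp q$, $\pi_j=\E g_j\asymp q$, $C=\E yy^\top$, and
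\begin{gather*}
\Gamma_j=\tau\sum_{d\in\F_j}p_dp_d^\top,\qquad m_j=\sum_{d\in\F_j}(\E x_d)p_d,\qquad m=\sum_jm_j,\qquad \nu_j=(1-\pi_j)m_j,\\
D_j=(1-\pi_j)(\Gamma_j+m_jm^\top+mm_j^\top-m_jm_j^\top).
\end{gather*}
On the event $g_j=0$, block $j$ is absent from $y$. Independence therefore gives $\E[(1-g_j)yy^\top]=(1-\pi_j)C-D_j$ and, for $l\ne j$,
\[
\E[(1-g_j)(1-g_l)yy^\top]=(1-\pi_j)(1-\pi_l)C-(1-\pi_l)D_j-(1-\pi_j)D_l+\nu_j\nu_l^\top+\nu_l\nu_j^\top .
\]
By inclusion--exclusion, $\Lambda_j:=\E[g_jyy^\top]=\pi_jC+D_j$. Likewise, for $l\ne j$, the matrix $\E[g_jg_lyy^\top]$ equals
\[
R_{jl}:=\pi_j\pi_lC+\pi_lD_j+\pi_jD_l+\nu_j\nu_l^\top+\nu_l\nu_j^\top .
\]
Define $R_{jj}$ by the same expression. Introduce the \emph{fields} $\Phi(T)=(A,B,v,\Theta)$, which are linear in $T$:
\[
A=\sum_j\pi_jT_j,\qquad B=\sum_jT_jD_j,\qquad v=\sum_jT_j\nu_j,\qquad \Theta=\sum_jT_j\otimes\nu_j .
\]
Write $\Theta[z]=\sum_jT_jz\nu_j^\top$, and let $\Theta^\sharp$ be $\Theta$ with its last two indices exchanged. Then
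\[
\sum_{j,l}\tr(T_jR_{jl}T_l^\top)=\cQ(\Phi):=\tr(ACA^\top)+2\langle A,B\rangle+\|v\|^2+\langle\Theta,\Theta^\sharp\rangle .
\]
For scalars $a,b$, expanding $\cQ$ around $\bar\Phi=(aI,bI,0,0)$ yields the identity
\begin{equation}\label{eq:identity}
L^\circ(T)=\tr C-\cQ(\bar\Phi)+\sum_jf_j(T_j)+\cQ(\Phi(T)-\bar\Phi)-\sum_j\tr(T_jR_{jj}T_j^\top),
\end{equation}
where
\[
f_j(T_j)=\tr(T_j\Lambda_jT_j^\top)-2\langle T_j,H_j\rangle,\qquad H_j=(1-a)\Lambda_j-\pi_jbI .
\]

\textbf{Step 2: Isotropy of the dictionary.}
Let $\hat\Pi_j$ project onto the span of block $j$. Put $\bar\varepsilon=\tau n/n_p$, and let $(\hat\lambda_j,\hat\phi_j)$ be the leading eigenpair of $\hat\Lambda_j=\Gamma_j+\pi_j\bar\varepsilon I$, with $\|\hat\phi_j\|=1$. A good block with at least two features has Gram matrix $I+\gamma E$, where $E$ ranges over a compact set of irreducible nonnegative symmetric matrices. By Perron--Frobenius and compactness, $\hat\Lambda_j$ has leading spectral gap $\gtrsim q\gamma$, and we can choose signs so that
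\begin{equation}\label{eq:perron}
\hat\phi_j=\sum_{d\in\F_j}c_dp_d\quad\text{with } c_d>0,\ c_d\asymp1 .
\end{equation}
Both facts also hold for singletons. Define
\[
\hat t_j=1-a-\pi_jb/\hat\lambda_j,\qquad \hat T_j=\hat t_j\hat\phi_j\hat\phi_j^\top,\qquad \hat B=\sum_j\hat T_j\Gamma_j .
\]
Choose deterministic $a,b$ to solve
\[
a=n_p^{-1}\E_W\sum_j\pi_j\hat t_j,\qquad b=n_p^{-1}\E_W\sum_j\hat t_j\|\Gamma_j\|_{\rm op}.
\]
The right sides are affine in $(a,b)$ with all coefficients $O(\varepsilon)$. Hence a solution exists, and $|a|,|b|\lesssim\varepsilon$. The following hold with high probability.
\begin{enumerate}[label=(E\arabic*)]
\item $|\langle p_d,p_{d'}\rangle|\le\mu$ for $d\ne d'$, and all eigenvalues of $W_pW_p^\top$ are $\asymp n\gamma^2$.
\item $\sum_j\|\hat\Pi_jX\hat\Pi_j\|^2\lesssim(n\gamma^4+\ell)\|X\|^2$ whenever $\tr X=0$.
\item Each of $m$, $C-\bar\varepsilon I$, $A(\hat T)-aI$, $\hat B-bI$, $v(\hat T)$ and $\Theta(\hat T)$ has norm $O(\eta)$.
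\item $\|\hat\Pi_j(\hat B-bI)\|+\|\hat\Pi_j\Theta(\hat T)[\nu_j/q]\|\lesssim\mu\eta$ for all $j$.
\end{enumerate}

Property (E1) follows from the spherical tail bound $\Pr(|\langle p_d,z\rangle|>\mu)\le2e^{-\ell^2/2}$ for unit $z$, and from Tropp's bounds.

For (E2), consider the positive semidefinite operator $X\mapsto\sum\hat\Pi_jX\hat\Pi_j$, summed over one group. Its trace is at most $N^2$, and its expectation commutes with orthogonal conjugation. The traceless symmetric matrices and the antisymmetric matrices are inequivalent irreducible representations, each of dimension $\asymp n_p^2$. By Schur's lemma the expectation has norm $O(\gamma^4)$ on traceless matrices. The groups are independent, so Tropp's bound applies to the operators compressed to this space.

For (E3), write $C=\sum_j\Gamma_j+mm^\top$. Apart from $mm^\top$, each listed quantity has mean zero. This follows from orthogonal invariance, including invariance under $-I$, and from the choice of $a,b$. Each is a sum over groups of independent centered terms of norm $O(q)$. Apply Pinelis's bound with $t=\ell$.

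For (E4), fix $d,d'\in\F_j$. The group containing block $j$ contributes $O(q)\lesssim\mu\eta$ to each term. Deleting its contribution from $\hat B-bI$ leaves a matrix $Z$ independent of $p_d$. The spherical tail bound, applied to the left singular vectors of $Z$, gives $\|p_d^\top Z\|\le\mu\|Z\|\lesssim\mu\eta$. Next,
\[
p_d^\top\Theta(\hat T)[p_{d'}]=\sum_l(p_d^\top\hat T_lp_{d'})\nu_l^\top .
\]
Negating all directions in another group preserves (E1) and negates that group's contribution, whose norm is $O(q\mu^2)$. Conditionally on the groups up to these signs, Pinelis's bound gives $O(\mu^2\eta)$ for their sum. A union bound over $d,d'$ finishes (E4). We assume (E1)--(E4) from now on.

\textbf{Step 3: Stability of one neuron.}
By (E3), $\|D_j-\Gamma_j\|+\|\Lambda_j-\hat\Lambda_j\|\lesssim q\eta$. Thus the leading $|\F_j|$ eigenvalues of $\Lambda_j$ are $(1+o(1))\tau$, and its leading gap is $\gtrsim q\gamma$. The other eigenvalues are $\asymp q\varepsilon$. Indeed, independence gives $\Lambda_j\succeq\pi_j\sum_{l\ne j}\Gamma_l$. Also $z^\top\Lambda_jz=\pi_jz^\top Cz$ when $\hat\Pi_jz=0$, and $\|C\|_{\rm op}\lesssim\varepsilon$. The claim follows from (E1) and the min--max principle. Note also that $\|R_{jj}\|_{\rm op}\lesssim q^2$ and that the quadratic form $\cQ$ has norm $O(1)$.

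Let $\Pi_j$ be the spectral projector of these leading eigenvalues, and let $(\lambda_j,\phi_j)$ be the top eigenpair. The Davis--Kahan bound gives $\|\Pi_j-\hat\Pi_j\|\lesssim\eta$ and, with a suitable sign, $\|\phi_j-\hat\phi_j\|\lesssim\eta/\gamma$. Consequently
\begin{equation}\label{eq:geom}
\begin{gathered}
\|\Pi_j\Pi_l\|\lesssim\mu\ \ (l\ne j),\qquad \Big\|\sum_j\Pi_j\Big\|_{\rm op}\lesssim n\gamma^2,\\
\|D_j-\Pi_jD_j\Pi_j\|+\|\Pi_j^\perp\nu_j\|\lesssim q\eta,\qquad \|D_j-\tau\Pi_j\|\lesssim q\gamma .
\end{gathered}
\end{equation}
Set $t_j=1-a-\pi_jb/\lambda_j$ and $T_j^0=t_j\phi_j\phi_j^\top$. For $T_j=u_jw_j^\top$ with $\langle u_j,\phi_j\rangle=1$, define
\begin{gather*}
\alpha_j=\|(\Pi_ju_j-\phi_j,\ \Pi_jw_j-t_j\phi_j)\|,\qquad \beta_j=\|\Pi_j^\perp u_j\|,\qquad \omega_j=\|\Pi_j^\perp w_j\|,\\
\delta_j=\max(\alpha_j,\beta_j/\gamma,\omega_j),\qquad \bar\delta^{\,2}=n^{-1}\sum_j\delta_j^2 .
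\end{gather*}
Our box is $\mathcal B=\{T:\delta_j\le r\text{ for all }j\}$. The point $\hat T$ has $\delta_j\lesssim\eta/\gamma\le\kappa\zeta$, so it lies in $\mathcal B$. For $T\in\mathcal B$ put
\[
\Delta_j=T_j-T_j^0,\qquad \cE_j=f_j(T_j)-f_j(T_j^0),\qquad \cE=\sum_j\cE_j .
\]
Then $\|\Delta_j\|\lesssim\delta_j$, $\|\Pi_j^\perp\Delta_j\|\lesssim\gamma\delta_j$ and $\|\Pi_j\Delta_j\Pi_j\|\asymp\alpha_j$.

Drop the index $j$, and split $u=u_\parallel+u_\perp$ and $w=w_\parallel+w_\perp$ using $\Pi$. Since $\Pi$ commutes with $\Lambda$ and $H$,
\begin{equation}\label{eq:split}
f(uw^\top)=f(u_\parallel w_\parallel^\top)+\beta^2w^\top\Lambda w+\|u_\parallel\|^2w_\perp^\top\Lambda w_\perp-2u_\perp^\top Hw_\perp .
\end{equation}
The last three terms are $\asymp q\beta^2$, $\asymp q\varepsilon\omega^2$ and $O(q\varepsilon\beta\omega)$. As $\varepsilon\to0$, their sum is $\gtrsim q(\beta^2+\varepsilon\omega^2)$.

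On the range of $\Pi$, the eigenvalues of $H\Lambda^{-1/2}$ are the images of those of $\Lambda$ under $\lambda\mapsto(1-a)\sqrt\lambda-\pi b/\sqrt\lambda$. Near $\tau$ this map has values $\asymp\sqrt q$ and derivative $\asymp q^{-1/2}$. So the two largest satisfy $1-\psi_2/\psi_1\gtrsim\gamma$, where $\psi_2=0$ for a singleton. Put
\[
Y=u_\parallel w_\parallel^\top\Lambda^{1/2},\qquad Y_0=\phi^\top Y\phi>0,\qquad Y'=(I-\phi\phi^\top)Y(I-\phi\phi^\top).
\]
Since $Y$ has rank one, the norms of its two off-diagonal blocks have product $Y_0\|Y'\|$. Completing the square, and then using the arithmetic--geometric mean inequality, gives
\begin{align*}
f(u_\parallel w_\parallel^\top)-f(T^0)&\ge\|Y-\psi_1\phi\phi^\top\|^2-2\psi_2\|Y'\|,\\
\|Y-\psi_1\phi\phi^\top\|^2&\ge2\psi_1\|Y'\|+(Y_0+\|Y'\|-\psi_1)^2 .
\end{align*}
It follows that
\begin{equation}\label{eq:soft}
f(u_\parallel w_\parallel^\top)-f(T^0)\ge(1-\psi_2/\psi_1)\|Y-\psi_1\phi\phi^\top\|^2\gtrsim q\gamma\alpha^2 ,
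\end{equation}
and that the left side is also at least $(Y_0+\|Y'\|-\psi_1)^2$. Here $Y_0-\psi_1=\sqrt\lambda\,\phi^\top\Delta\phi$, $\|Y'\|\lesssim\sqrt q\,\alpha^2$, and $\tr(\Pi\Delta\Pi)=\phi^\top\Delta\phi+O(\alpha^2)$. Restoring indices, we obtain
\begin{equation}\label{eq:energy}
\cE_j\gtrsim q(\gamma\alpha_j^2+\beta_j^2+\varepsilon\omega_j^2),\qquad
q\,\big(\tr(\Pi_j\Delta_j\Pi_j)\big)^2\lesssim\cE_j+q\alpha_j^4,\qquad
\cE\gtrsim(k\gamma\bar\delta)^2/\kappa .
\end{equation}

\textbf{Step 4: Size of the fields.}
Suppose that matrices $Z_j$ of a common shape satisfy $\|Z_j\|\lesssim z_j$ and $\|\Pi_j^\perp Z_j\|\lesssim\gamma z_j$. Then
\begin{equation}\label{eq:sum}
\Big\|q\sum_jZ_j\Big\|^2\lesssim q\varepsilon\sum_jz_j^2 .
\end{equation}
To see this, use $\|\sum\Pi_jZ_j\|^2\le\|\sum\Pi_j\|_{\rm op}\sum\|Z_j\|^2$ for the parallel parts, and the triangle and Cauchy--Schwarz inequalities for the rest. By flattening, \eqref{eq:sum} can be applied in any one index of a matrix or tensor.

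Applied in the first index, it gives
\begin{equation}\label{eq:lip}
\|\Phi(\Delta)\|\lesssim k\gamma\bar\delta .
\end{equation}
For $l\ne j$, \eqref{eq:geom} gives $\|\Pi_j\Delta_l\|\lesssim\mu\delta_l$. Applying \eqref{eq:sum} in the column index, and bounding the term $l=j$ by $O(q)$, gives
\begin{equation}\label{eq:rowlip}
\|\Pi_jB(\Delta)\|+\|\Pi_j\Theta(\Delta)[\nu_j/q]\|\lesssim\ell\varepsilon\bar\delta+q .
\end{equation}
The matrix $B(\hat T)-\hat B=\sum_l\hat T_l(D_l-\Gamma_l)$ has norm $O(k\eta)$, and norm $O(k\mu\eta+q)$ after multiplication on the left by $\Pi_j$. By (E3) and (E4), the two left sides below are therefore $O(\kappa\eta)$ and $O(\kappa\mu\eta)$ at $T=\hat T$. Use \eqref{eq:lip} and \eqref{eq:rowlip} to move from $\hat T$ to $T^0$ and then to $T$. For every $T\in\mathcal B$ and every $j$, this gives
\begin{equation}\label{eq:fields}
\begin{aligned}
\|\Phi(T)-\bar\Phi\|&\lesssim k\gamma(\bar\delta+\kappa\zeta),\\
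\|\Pi_j(B(T)-bI)\|+\|\Pi_j\Theta(T)[\nu_j/q]\|&\lesssim\ell\varepsilon(\bar\delta+\kappa\zeta).
\end{aligned}
\end{equation}

\textbf{Step 5: Interactions cannot cancel the restoring force.}
We prove that, uniformly on $\mathcal B$,
\begin{equation}\label{eq:inter}
\cQ(\Phi(\Delta))\ge-o(1)\,\cE .
\end{equation}
Two terms of $\cQ$ are nonnegative. It is enough to show that the fields of $\Delta$ satisfy $\|A\|^2=O(\cE)$, $\|B\|^2=o(\cE)$ and $\langle\Theta,\Theta^\sharp\rangle=o(\cE)$.

Replace $D_j$ by $\Pi_jD_j\Pi_j$ and $\nu_j$ by $\Pi_j\nu_j$. By \eqref{eq:geom} and \eqref{eq:sum}, the changes in $B$ and $\Theta$ have squared norm $O(\eta^2(k\gamma\bar\delta)^2)=O(\kappa\eta^2\cE)=o(\cE)$. The estimates below also give $\|\Theta\|^2=O(\cE)$, so the replacement is harmless. Split $\Delta_j$ into
\[
\Delta_j^{(1)}=\Pi_j\Delta_j\Pi_j,\qquad \Delta_j^{(2)}=\Pi_j^\perp\Delta_j\Pi_j,\qquad \Delta_j^{(3)}=\Delta_j\Pi_j^\perp=u_jw_{j\perp}^\top .
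\]

\emph{First part.} For traceless $X$, (E2) gives
\[
\sum_j\|\Pi_jX\Pi_j\|^2\lesssim(n\gamma^4+\ell+n\eta^2)\|X\|^2\lesssim(\gamma^2/q)\|X\|^2 .
\]
Let $Y_j=\Pi_jY_j\Pi_j$. Bounding the traceless part of $\sum Y_j$ by duality, and its scalar part by Cauchy--Schwarz, gives
\[
\Big\|q\sum_jY_j\Big\|^2\lesssim q\sum_j\big(\gamma^2\|Y_j\|^2+\varepsilon(\tr Y_j)^2\big).
\]
Take $Y_j=\pi_j\Delta_j^{(1)}/q$ or $Y_j=\Delta_j^{(1)}D_j/q$. In both cases $\|Y_j\|\lesssim\alpha_j$ and $|\tr Y_j|\lesssim|\tr\Delta_j^{(1)}|+\gamma\alpha_j$. By \eqref{eq:energy} and $\varepsilon r^2\le\gamma^2$, both $A(\Delta^{(1)})$ and $B(\Delta^{(1)})$ have squared norm $O((\gamma+\varepsilon)\cE)$. Distinct summands of $\Theta(\Delta^{(1)})$ have inner product $O(q^2\mu^3\alpha_j\alpha_l)$. Hence
\[
\|\Theta(\Delta^{(1)})\|^2\lesssim q(q+k\mu^3)\sum_j\alpha_j^2=o(\cE),
\]
because $q=o(\gamma)$ and $k\mu^3=\varepsilon\ell^3\gamma=o(\gamma)$.

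\emph{Second part.} By \eqref{eq:sum} in the second index, the fields $A$, $B$ and $\Theta$ of $\Delta^{(2)}$ have squared norms $\lesssim q\varepsilon\sum\beta_j^2=o(\cE)$.

\emph{Third part.} We have $B(\Delta^{(3)})=0$. By \eqref{eq:sum} in the first index, $A(\Delta^{(3)})$ and $\Theta(\Delta^{(3)})$ have squared norms $\lesssim q\varepsilon\sum\omega_j^2=O(\cE)$. Finally,
\[
\langle\Theta(\Delta^{(3)}),\Theta(\Delta^{(3)})^\sharp\rangle=\sum_{j\ne l}\langle u_j,u_l\rangle\langle w_{j\perp},\nu_l\rangle\langle w_{l\perp},\nu_j\rangle .
\]
As $|\langle u_j,u_l\rangle|\lesssim\mu$, the absolute value is $\lesssim\mu\sum_{j,l}\langle w_{j\perp},\nu_l\rangle^2\lesssim\mu q\varepsilon\sum_j\omega_j^2=o(\cE)$. The three parts together prove \eqref{eq:inter}.

\textbf{Step 6: The frozen gates are the true gates.}
Realize $T\in\mathcal B$ by decoder columns $u_j/\|u_j\|$ and encoder rows $\|u_j\|w_j$. Give unused neurons zero encoder rows and arbitrary unit decoder columns.

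If $\x$ is readable, then $\|y\|^2=\langle\x,W_p^\top y\rangle\lesssim\kappa\ell^2$, so $r\|y\|\lesssim1/\ell$. Encoder row $j$ is a scalar $1+o(1)$ times $\hat\phi_j$, plus a vector of norm $O(r)$. By \eqref{eq:perron}, its pre-activation is
\[
\sum_{d\in\F_j}c_dx_d+o(1),
\]
uniformly in $j$, $T$ and readable $\x$. Choose $\theta_0$ with $2\theta_0\le\min(1,c_-)\,c_d$ for all possible $c_d$. Then neuron $j$ fires exactly when $g_j=1$, with a uniform margin. The same calculation applies to $\x=e_d$, so the encoder has pattern $\cP$.

For each $d$, the sum $\sum_{d'\ne d}\langle p_d,p_{d'}\rangle x_{d'}$ has mean $O(\eta)$ and variance $O(\varepsilon)=O(\ell^{-8})$, and its summands are $O(\mu)=O(\ell^{-3})$. Bernstein's inequality, applied to these sums and to $\|\x\|_0$, shows that $\x$ is unreadable with probability $e^{-\Omega(\ell^2)}$. On $\mathcal B$, the loss on any input is $n^{O(1)}$. Writing $L$ for the objective, in cases (a) and (b) we get
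\begin{equation}\label{eq:close}
\sup_{\mathcal B}|L-L^\circ|\le n^{-10}.
\end{equation}
In case (c), all samples are readable with high probability. The frozen-gate loss on one input is a combination, with coefficients $O(1)$, of the $O(n^4)$ bounded variables $x_dx_{d'}$, $g_jx_dx_{d'}$ and $g_jg_lx_dx_{d'}$. By Hoeffding's inequality, with high probability all their sample means are within $\ell n^{-15}$ of their expectations. So \eqref{eq:close} holds here too.

In cases (b) and (c), $L$ is a polynomial in $T$ on $\mathcal B$. In case (a), each pre-activation equals $\theta$ with probability zero, so $L$ is continuous by dominated convergence. In every case $L$ attains its minimum on $\mathcal B$.

\textbf{Step 7: The minimizer is interior.}
Let $T$ be such a minimizer. By \eqref{eq:close}, $L^\circ(T)\le L^\circ(T')+2n^{-10}$ for every $T'\in\mathcal B$. Put $\xi=\kappa^2\zeta$. Each comparison below gives an inequality $Vz^2\lesssim Vhz+n^{-10}$ with $V\ge n^{-4}$, and hence $z\lesssim h+n^{-3}$. Since $n^{-3}\le\gamma\xi$, the last term is absorbed in the bounds we state.

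First take $T'=T^0$. The last sum in \eqref{eq:identity} changes by $O(kq\bar\delta)$, and $kq\le(k\gamma)^2\zeta$. Thus \eqref{eq:lip}, \eqref{eq:fields} at $T^0$, and \eqref{eq:inter} give
\begin{equation}\label{eq:global}
L^\circ(T)-L^\circ(T^0)\ge(1-o(1))\cE-O\big((k\gamma)^2\kappa\zeta\bar\delta\big).
\end{equation}
With \eqref{eq:energy}, this yields $\bar\delta\lesssim\xi$.

We turn this average bound into a bound for each $j$. Let $T'$ differ from $T$ only in neuron $j$, with no larger $\delta_j$. Since \eqref{eq:identity} is quadratic,
\[
L^\circ(T)-L^\circ(T')=f_j(T_j)-f_j(T_j')+2\langle X,T_j-T_j'\rangle,
\]
where, with the fields evaluated at $(T+T')/2$,
\[
X=(A-aI)\Lambda_j+\pi_j(B-bI)+v\nu_j^\top+\Theta[\nu_j]-\tfrac12(T_j+T_j')R_{jj}.
\]
These fields are averages of fields that obey \eqref{eq:fields} with $\bar\delta\lesssim\xi$. Using also $\|\Lambda_j\Pi_j^\perp\|_{\rm op}\lesssim q\varepsilon$ and $\|\Pi_j^\perp\nu_j\|\lesssim q\eta$, we find
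\[
\|X\|\lesssim qk\gamma\xi,\qquad
\|\Pi_jX\Pi_j^\perp\|\lesssim q\big(k\gamma\xi\varepsilon+\ell\varepsilon\xi+k\gamma\xi\eta+q\big)\lesssim q\varepsilon\ell\sqrt\kappa\,\xi .
\]
We make three comparisons, computing the change in $f_j$ from \eqref{eq:split}.
\begin{itemize}
\item Set $u_{j\perp}$ to zero. Then $f_j$ falls by at least $\Omega(q\beta_j^2)-O(q\varepsilon\beta_j\omega_j)$, and the $X$ term is $O(\|X\|\beta_j)$. Hence $\beta_j\lesssim\varepsilon\omega_j+\kappa\gamma\xi$.
\item Set $w_{j\perp}$ to zero. Then $f_j$ falls by at least $\Omega(q\varepsilon\omega_j^2)-O(q\varepsilon\beta_j\omega_j)$, and the $X$ term is $O((\|\Pi_jX\Pi_j^\perp\|+\gamma\|X\|)\omega_j)$. Hence $\omega_j\lesssim\beta_j+\ell\sqrt\kappa\,\xi$.
\item Reset $(u_{j\parallel},w_{j\parallel})$ to $(\phi_j,t_j\phi_j)$. By \eqref{eq:soft}, $f_j$ falls by at least $\Omega(q\gamma\alpha_j^2)-O(q(\beta_j^2+\varepsilon\omega_j^2)\alpha_j)$, and the $X$ term is $O(\|X\|\alpha_j)$. Hence $\alpha_j\lesssim\kappa\xi+\kappa\gamma r^2$.
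\end{itemize}
Since $\varepsilon\to0$ and $\varepsilon\le\gamma\sqrt\kappa$, the first two bounds give $\beta_j/\gamma+\omega_j\lesssim\ell\kappa\xi$. By \eqref{eq:scales} and $\kappa\gamma r\le\ell^{-6}$,
\[
\max_j\delta_j\lesssim\ell\kappa^3\zeta+\kappa\gamma r^2=o(r).
\]
So $T$ lies in the interior of $\mathcal B$.

\textbf{Step 8: Local minimality and the value of the loss.}
Inputs are bounded and $\theta>0$, so unused neurons remain silent under small changes of the weights. After such a change, the outer products of the other neurons still lie in $\mathcal B$. In case (a), these neurons are exactly the realization, as in Step~6, of that point of $\mathcal B$. In cases (b) and (c), the margin in Step~6 preserves the gates, so the loss depends only on the outer products. In all cases the network is a local minimum.

To find its loss, evaluate \eqref{eq:identity} at $T^0$. We have
\[
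\tr C=\tau n+\|m\|^2=(1+o(1))\tau n,\qquad f_j(T_j^0)=-t_j^2\lambda_j=-(1+o(1))\tau .
\]
The other terms total $O(k\varepsilon+\kappa^2\eta^2+kq)=o(k)$. By \eqref{eq:close}, \eqref{eq:global} and minimality, $L(T)=L^\circ(T^0)+o(k)$. Since $\tau n\asymp k$, the relative error is $1-J/n+o(1)$.

\textbf{Conclusion.}
The local rule that returns only singletons gives part~2. For part~1, use the rule of Lemma~\ref{lem:count}. Carrying a local minimum with the stated error and gates is invariant under relabeling the features, together with the sample coordinates in case (c). The lemma therefore supplies $n^{(\rho-o(1))n}$ such partitions.
\end{proof}

\end{document}
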